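# An elementary proof of convergence for global approximate minimum distance estimation

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62F10, 65D15

**Keywords:** Minimum distance estimation; Empirical risk minimization; Star discrepancy; Hardy–Krause variation

## Abstract

This paper gives a short, self-contained proof of the convergence theorem of Cervellera and Macciò for the numerical construction of a minimum distance estimator. If the losses of all the approximating models have Hardy–Krause variation at most $V$, the estimation error is at most $2V$ times the star discrepancy of the sampling points. The total error tends to zero if, in addition, the discrepancy tends to zero, the loss is Lipschitz in the parameter, and the models approximate the target estimator arbitrarily well in the mean. The Koksma–Hlawka inequality is not assumed. The required estimate is obtained by bounding an integral by a finite average and applying a telescoping sum.

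## 1. Introduction

A natural way to fit a statistical model is to select the distribution that lies nearest to the data. This principle, studied by Wolfowitz [13], is known as the *minimum distance* (MD) method. Given cumulative distribution functions (CDFs) $F(\cdot,\boldsymbol\theta)$, $\boldsymbol\theta\in\Theta\subseteq\mathbb R^k$, and observations $\boldsymbol z=(x_1,\dots,x_n)$, one minimizes over $\boldsymbol\theta$ a distance between $F(\cdot,\boldsymbol\theta)$ and the empirical CDF of $\boldsymbol z$.

Each new $\boldsymbol z$ calls for a new minimization. To avoid this, Cervellera and Macciò [3] introduced *global approximate minimum distance* (GAMD) estimation, which fits the whole map from observations to estimates in advance, using $L$ well-spread points. Their main result [3, Theorem 3.1] says that the procedure converges, with an estimation error controlled by the star discrepancy of those points.

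The proof in [3] imports a uniform convergence argument from [4], which rests on the Koksma–Hlawka inequality [7]. Most of the work lies in that inequality. For smooth integrands it follows from integration by parts, but the theorem assumes only bounded variation. Three routes to the general case are known to us.

- The classical one [7,14], presented in [8, Ch. 2], uses a multidimensional Abel summation formula for two functions, with boundary terms. It then passes from Riemann sums to the integral, which requires the Riemann integrability of functions of bounded variation.
- Aistleitner and Dick [1] give a simpler deduction from a correspondence between such functions and signed measures. They first establish that correspondence, using Leonov's decomposition into completely monotone functions [9].
- Aistleitner, Pausinger, Svane and Tichy [2], in a line of work started by Harman [6], approximate the integrand uniformly by combinations of indicators of boxes. This also uses Leonov's decomposition.

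Each route needs a theorem on the regularity or structure of functions of bounded variation. The proof given here needs none. We bound the integral from one side only, so it suffices to pick, in each cube of a fine mesh, a point where the integrand is at least its mean. Every integrable function has such points. What remains is to compare two finite averages, and a telescoping identity for a single function does this. The argument also dispenses with the lemmas of [3] and with the uniform convergence step.

The ingredients are familiar. The telescoping identity is the algebraic core of Abel summation. It is found in Owen [11, Proposition 6] and is used in [2, proof of Theorem 4.2], the argument closest to ours; related expansions appear in [5]. The choice of points is in the spirit of Darboux's upper sums, and their discrepancy bound is the usual one for stratified samples. Comparison with a fixed competitor is standard in empirical risk minimization [12]. Our contribution is to combine these so that the regularity theory drops out, an arrangement we have not seen elsewhere.

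Section 2 recalls the method. Section 3 states the theorem, and Section 4 illustrates its interpretation with an example. Section 5 concludes. Definitions are collected in Appendix A, and the complete proof is in Appendix B.

## 2. The global approximate minimum distance estimator

As in the convergence analysis of [3], let $X=[0,1]$ and fix the number $n$ of observations. For a smoothing CDF $K_n$ and an exponent $p\ge1$, set

$$
\tilde F_n(t,\boldsymbol z)=\frac1n\sum_{i=1}^nK_n(t-x_i),\qquad
U(t,\boldsymbol z,\boldsymbol\theta)=\bigl|F(t,\boldsymbol\theta)-\tilde F_n(t,\boldsymbol z)\bigr|^p .
$$

This formula serves only to make $U$ bounded. The results therefore also apply to the expression without absolute values printed in [3].

The cost of an estimator $\boldsymbol\theta:X^n\to\Theta$ is

$$
\Phi(\boldsymbol\theta)=\int_{X^n}J(\boldsymbol z,\boldsymbol\theta(\boldsymbol z))\,\mathrm d\boldsymbol z,
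\qquad\text{where}\quad
J(\boldsymbol z,\boldsymbol\theta)=\int_XU(t,\boldsymbol z,\boldsymbol\theta)\,\mathrm dt .
$$

Following [3], we take all integrands to be measurable and the minimizers named in this section to exist. Let $\boldsymbol\theta^\circ$ be an MD estimator, so that $\boldsymbol\theta^\circ(\boldsymbol z)$ minimizes $J(\boldsymbol z,\cdot)$ for every $\boldsymbol z$. Let $\boldsymbol\theta^*$ minimize $\Phi$ over a class of estimators containing $\boldsymbol\theta^\circ$.

The method works with a family $\Gamma=\{\boldsymbol\psi_{\boldsymbol\alpha}:\boldsymbol\alpha\in\Lambda\}$ of models $\boldsymbol\psi_{\boldsymbol\alpha}:X^n\to\Theta$, and with points $\boldsymbol w^L=(\boldsymbol w_1,\dots,\boldsymbol w_L)$ of $X^{n+1}$. Write

$$
f_{\boldsymbol\alpha}(t,\boldsymbol z)=U(t,\boldsymbol z,\boldsymbol\psi_{\boldsymbol\alpha}(\boldsymbol z)),
\qquad\text{so that}\qquad
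\Phi(\boldsymbol\psi_{\boldsymbol\alpha})=\int_{X^{n+1}}f_{\boldsymbol\alpha}.
$$

The GAMD estimator is $\boldsymbol\psi_{\boldsymbol\alpha_L^*}$, where

$$
\boldsymbol\alpha_L^*\in\arg\min_{\boldsymbol\alpha\in\Lambda}\ \frac1L\sum_{l=1}^Lf_{\boldsymbol\alpha}(\boldsymbol w_l). \tag{1}
$$

## 3. Convergence results

The *total error* and the *estimation error* are, respectively,

$$
e_1(L)=\Phi(\boldsymbol\psi_{\boldsymbol\alpha_L^*})-\Phi(\boldsymbol\theta^\circ),\qquad
e_1^L(L)=\Phi(\boldsymbol\psi_{\boldsymbol\alpha_L^*})-\inf_{\boldsymbol\alpha\in\Lambda}\Phi(\boldsymbol\psi_{\boldsymbol\alpha}).
$$

Both are nonnegative, the first because $\boldsymbol\theta^\circ$ minimizes $J$ pointwise. They are the errors of [3], except that we do not require the infimum to be attained.

We keep the numbering of the hypotheses in [3]. The first concerns the loss.

**Assumption 3.1.** For some $C<\infty$, every map $U(t,\boldsymbol z,\cdot)$, $(t,\boldsymbol z)\in X^{n+1}$, is $C$-Lipschitz on $\Theta$.

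This is a standing hypothesis in [3]. It is not repeated in the statement of the theorem there, but enters the proof through inequality (8) of that paper. The second hypothesis concerns the models.

**Assumption 3.2.** For every $\varepsilon>0$, some $\boldsymbol\alpha\in\Lambda$ satisfies

$$
\int_{X^n}\|\boldsymbol\theta^*(\boldsymbol z)-\boldsymbol\psi_{\boldsymbol\alpha}(\boldsymbol z)\|\,\mathrm d\boldsymbol z<\varepsilon .
$$

The universal approximation property of [3], which provides a model within $\varepsilon$ of $\boldsymbol\theta^*$ throughout $X^n$, implies this condition. The formula in [3] leaves the quantifier on $\boldsymbol z$ implicit; Section 4 shows that $\boldsymbol\alpha$ cannot be allowed to depend on $\boldsymbol z$.

The last hypothesis involves the Hardy–Krause variation $V_{\mathrm{HK}}$ and the star discrepancy $\mathscr D^*$, both defined in Appendix A.

**Assumption 3.3.**

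(i) $V:=\sup_{\boldsymbol\alpha\in\Lambda}V_{\mathrm{HK}}(f_{\boldsymbol\alpha})<\infty$.

(ii) $\mathscr D^*(\boldsymbol w^L)\to0$ as $L\to\infty$.

We can now state the theorem of Cervellera and Macciò, with the constant in the rate made explicit.

**Theorem 3.1.** *Under Assumption 3.3(i), for every $L$ and every choice of $\boldsymbol w^L$,*

$$
0\le e_1^L(L)\le 2V\,\mathscr D^*(\boldsymbol w^L). \tag{2}
$$

*Under Assumptions 3.1–3.3,*

$$
\lim_{L\to\infty}e_1(L)=0. \tag{3}
$$

*If $\boldsymbol\theta^*\in\Gamma$, then Assumption 3.3 alone implies (3).*

The last sentence covers the literal reading of the approximation hypothesis in [3], under which the distance from $\boldsymbol\theta^*$ to $\Gamma$ is zero and is attained. The proof is in Appendix B.

## 4. An example

A Gaussian location model clarifies two points of interpretation. Take $n=1$, $p=2$ and $\Theta=[0,1]$. Let $K_1$ be the standard normal CDF and let $F(t,\theta)=K_1(t-\theta)$. As in the simulations of [3], we restrict $t$ and the observations to $X$. Then

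$$
U(t,z,\theta)=\bigl(K_1(t-\theta)-K_1(t-z)\bigr)^2,
$$

and we may take $\theta^*(z)=\theta^\circ(z)=z$, which has cost zero. Since $U$ is smooth on $[0,1]^3$, Assumptions 3.1 and 3.3(i) hold for both families below.

First let $\Gamma$ consist of the constants $\psi_\alpha\equiv\alpha\in[0,1]$. At each separate $z$, some model agrees exactly with $\theta^*$. Yet $\Phi(\psi_\alpha)$ is positive and continuous in $\alpha$, so $e_1(L)\ge\min_\alpha\Phi(\psi_\alpha)>0$ for all $L$. Approximation with a parameter depending on $z$ is therefore insufficient.

Next let $\Gamma=\{\theta^*\}$. Both errors vanish, although every finite point set has positive discrepancy. Thus the assertion in [3] that the estimation error has the rate of the discrepancy must mean an upper bound, which is what (2) provides.

## 5. Conclusions

The convergence theorem for GAMD estimation follows directly from the definitions of variation and discrepancy. Bounded variation is used only on finite grids, so no information about the continuity, decomposition or Riemann integrability of the integrands is needed. Nothing is lost in the constant: applying Lemma B.1 below to $g$ and $-g$ recovers the usual Koksma–Hlawka inequality.

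## Appendix A. Variation and discrepancy

Let $I^d=[0,1]^d$, let $\lambda$ be Lebesgue measure, and write $\boldsymbol1=(1,\dots,1)$ and $[\boldsymbol0,\boldsymbol y]=\prod_i[0,y_i]$. Each nonempty $u\subseteq\{1,\dots,d\}$ determines a face

$$
I_u=\{\boldsymbol y\in I^d: y_i=1\text{ for }i\notin u\}.
$$

A *grid partition* of $I_u$ is the family of boxes obtained by subdividing $[0,1]$ into finitely many intervals in each coordinate $i\in u$. For such a box $B$, let $\Delta(g,B)$ be the alternating sum of $g$ over its $2^{|u|}$ vertices, with a plus sign at the lowest vertex.

**Definition A.1.** The *Hardy–Krause variation* of $g:I^d\to\mathbb R$ is

$$
V_{\mathrm{HK}}(g)=\sum_{u\ne\emptyset}\ \sup_{\mathcal P}\sum_{B\in\mathcal P}|\Delta(g,B)|,
$$

where $\mathcal P$ ranges over the grid partitions of $I_u$.

This is the standard notion [10], to which [3] refers; the sum over $B$ is missing from the printed Definition A.1 of [3]. Since $\Delta$ is linear in $g$, we have $V_{\mathrm{HK}}(g-h)\le V_{\mathrm{HK}}(g)+V_{\mathrm{HK}}(h)$.

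**Definition A.2.** For points $\boldsymbol w^L$ of $I^d$, let $A(\boldsymbol y,\boldsymbol w^L)=\frac1L\sum_l\mathbb 1_{[\boldsymbol0,\boldsymbol y]}(\boldsymbol w_l)$. Their *star discrepancy* is

$$
\mathscr D^*(\boldsymbol w^L)=\sup_{\boldsymbol y\in I^d}\bigl|A(\boldsymbol y,\boldsymbol w^L)-\lambda([\boldsymbol0,\boldsymbol y])\bigr| .
$$

## Appendix B. Proofs

**Lemma B.1.** *If $g:I^d\to\mathbb R$ is Lebesgue integrable and $V_{\mathrm{HK}}(g)<\infty$, then for any points $\boldsymbol w^L$ of $I^d$,*

$$
\int_{I^d}g-\frac1L\sum_{l=1}^Lg(\boldsymbol w_l)\le V_{\mathrm{HK}}(g)\,\mathscr D^*(\boldsymbol w^L).
$$

**Proof.** Divide $I^d$, up to a null set, into $M=m^d$ open cubes of side $1/m$. In the $j$th cube choose a point $\boldsymbol v_j$ at which $g$ is at least its mean over that cube. Then

$$
\int_{I^d}g\le\frac1M\sum_{j=1}^Mg(\boldsymbol v_j). \tag{4}
$$

Given $\boldsymbol y\in I^d$, at most $dm^{d-1}$ cubes meet one of the hyperplanes $x_i=y_i$. For each of them, the contributions to $A(\boldsymbol y,\boldsymbol v^M)$ and to $\lambda([\boldsymbol0,\boldsymbol y])$ differ by at most $1/M$. Every other cube lies inside or outside $[\boldsymbol0,\boldsymbol y]$ and contributes equally to both. Hence

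$$
\bigl|A(\boldsymbol y,\boldsymbol v^M)-A(\boldsymbol y,\boldsymbol w^L)\bigr|\le\frac dm+\mathscr D^*(\boldsymbol w^L). \tag{5}
$$

Let $S$ be the finite set consisting of $0$, $1$ and all coordinates of the $\boldsymbol v_j$ and $\boldsymbol w_l$. Write $s^+$ for the successor in $S$ of $s<1$. For $h:S\to\mathbb R$, put $\delta h(s)=h(s)-h(s^+)$ if $s<1$, and $\delta h(1)=h(1)$. Telescoping gives $h(s)=\sum_{r\in S,\,r\ge s}\delta h(r)$. Applying this in each coordinate, with $c=\delta_1\cdots\delta_d\,g$, we get

$$
g(\boldsymbol x)=\sum_{\boldsymbol y\in S^d}c(\boldsymbol y)\,\mathbb 1_{[\boldsymbol0,\boldsymbol y]}(\boldsymbol x),\qquad\boldsymbol x\in S^d. \tag{6}
$$

If $\boldsymbol y\ne\boldsymbol1$ and $u=\{i:y_i<1\}$, then $c(\boldsymbol y)=\Delta(g,B)$ for the box $B\subseteq I_u$ with sides $[y_i,y_i^+]$, $i\in u$. For each $u$ these boxes form a grid partition of $I_u$, so $\sum_{\boldsymbol y\ne\boldsymbol1}|c(\boldsymbol y)|\le V_{\mathrm{HK}}(g)$.

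Average (6) over each of the two point sets and subtract. The term $\boldsymbol y=\boldsymbol1$ cancels, and (4) and (5) give

$$
\int_{I^d}g-\frac1L\sum_{l=1}^Lg(\boldsymbol w_l)
\le\sum_{\boldsymbol y\ne\boldsymbol1}c(\boldsymbol y)\bigl(A(\boldsymbol y,\boldsymbol v^M)-A(\boldsymbol y,\boldsymbol w^L)\bigr)
\le V_{\mathrm{HK}}(g)\Bigl(\frac dm+\mathscr D^*(\boldsymbol w^L)\Bigr).
$$

Let $m\to\infty$. □

**Proof of Theorem 3.1.** Fix $\boldsymbol\alpha\in\Lambda$. The function $g=f_{\boldsymbol\alpha_L^*}-f_{\boldsymbol\alpha}$ has variation at most $2V$, and its average over $\boldsymbol w^L$ is nonpositive by (1). Lemma B.1, with $d=n+1$, yields

$$
\Phi(\boldsymbol\psi_{\boldsymbol\alpha_L^*})-\Phi(\boldsymbol\psi_{\boldsymbol\alpha})\le2V\mathscr D^*(\boldsymbol w^L).
$$

Taking the supremum over $\boldsymbol\alpha$ proves (2). Since $\Phi(\boldsymbol\theta^*)\le\Phi(\boldsymbol\theta^\circ)$, the same inequality and Assumption 3.3(ii) give

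$$
\limsup_{L\to\infty}e_1(L)\le\Phi(\boldsymbol\psi_{\boldsymbol\alpha})-\Phi(\boldsymbol\theta^*)\qquad\text{for every }\boldsymbol\alpha\in\Lambda .
$$

If $\boldsymbol\theta^*\in\Gamma$, the right side is zero for some $\boldsymbol\alpha$. In general, Assumption 3.1 bounds it by $C\int_{X^n}\|\boldsymbol\psi_{\boldsymbol\alpha}-\boldsymbol\theta^*\|$, which Assumption 3.2 makes arbitrarily small. As $e_1(L)\ge0$, (3) follows. □
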